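# A SHORT PROOF OF THE SHUB–SMALE THEOREM ON THE COST OF THE NEWTON–EULER ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a monic complex polynomial of degree $d$ whose coefficients have modulus at most 1. Shub and Smale showed that Euler's iteration, with a small universal step size, order about $\log(d+|\log\varepsilon|)$ and random restarts on the circle $|z|=3$, reaches $|f(z)|<\varepsilon$ in $O(d+|\log\varepsilon|)$ steps on average, in exact arithmetic. We give a short proof with explicit constants, based on Koebe's growth theorem and the Riemann–Hurwitz formula. We also give short proofs of their $O(d\log d)$ average bound for an approximate zero when the coefficients are uniformly distributed, and of their estimate for generalized Euler iterations.

**Key words.** Newton, Euler, inverse branch, approximate zero, average cost

**1.** Newton's method is the first of a family of iterations, going back to Euler, which truncate the Taylor series of a local inverse of a polynomial. Shub and Smale (1986), cited below as [S-SII], estimated the average number of steps these iterations need to find a zero. Their argument rests on the long paper Shub–Smale (1985), cited as [S-SI]. Our purpose is to prove the same estimates, for the same algorithms, directly from textbook function theory.

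Let $P_d(1)$ be the set of polynomials
$$f(z)=z^d+a_{d-1}z^{d-1}+\dots+a_0,\qquad |a_j|\le 1 .$$
When $f'(z)\ne0$, write $f_z^{-1}$ for the local inverse of $f$ sending $f(z)$ to $z$. The Euler iteration of order $k\ge1$ and step size $h$ is
$$E_{k,h,f}(z)=T_k\,f_z^{-1}\big((1-h)f(z)\big),$$
where $T_k$ retains the terms of degree at most $k$ of the power series in $h$. Logarithms are natural and arithmetic is exact.

Fix constants
$$0<H\le\frac1{300},\qquad K=\frac{3}{2H}.$$
For example, $(H,K)$ may be $(\frac1{300},450)$, $(\frac3{1024},512)$ or $(\frac1{512},768)$. These are compared with the constants of [S-SII] in § 4. Given $f\in P_d(1)$ and $\varepsilon>0$, let $k$ be the least positive integer with
$$e^k\ge\max(d,|\log\varepsilon|).$$
Put $E=E_{k,H,f}$, and let $n$ be $K(d+|\log\varepsilon|)$ rounded to an integer, either up or down. Let $S$ be the circle $|z|=3$ and $\mu$ its uniform probability measure.

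ALGORITHM (N-E)$_\varepsilon$.

(1) Draw $z_0$ from $(S,\mu)$, independently of earlier draws. Compute $z_i=E(z_{i-1})$ for $i=1,\dots,n$, and stop as soon as $|f(z_i)|<\varepsilon$.

(2) If the algorithm has not stopped, return to (1).

A pass through (1) is called a *cycle*. A cycle is abandoned if it calls for $E$ at a critical point of $f$.

**THEOREM A.** *For every $f\in P_d(1)$ and $\varepsilon>0$, Algorithm (N-E)$_\varepsilon$ almost surely stops, at a point where $|f|<\varepsilon$. The mean number of cycles is less than 3. In particular the mean number of iterations is less than $3n<6K(d+|\log\varepsilon|)$.*

This is the main theorem of [S-SII], where the bound on the number of cycles is 6.

Now let $d\ge2$, and let $\rho_f$ be the least modulus of a critical value of $f$. In [S-SII] a point $z$ is an *approximate zero* if $|f(z)|<c\rho_f$, where $c$ is a universal constant near $\frac1{12}$. Any $c\ge\frac1{1024}$ will do below. With $D_f$ the discriminant of $f$, put
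$$\varepsilon_f=(2d)^{-4d}|D_f| .$$

ALGORITHM (N-E). If $\varepsilon_f>0$, run (N-E)$_\varepsilon$ with $\varepsilon=\varepsilon_f$ and $n$ rounded up, applying the stopping test only to the last point $z_n$ of each cycle.

**THEOREM B.** *Let $d\ge2$. For every $f\in P_d(1)$ with $\varepsilon_f>0$, Algorithm (N-E) almost surely stops at an approximate zero. The number of iterations, averaged over the starting points and over normalized Lebesgue measure on $P_d(1)$, is less than $33K\,d\log d$.*

We describe the earlier work and what is taken from it. The use of univalent functions in this problem goes back to Smale (1981). The plan of following a ray in the target plane, while controlling how far $\arg f(z_i)$ turns, is that of Shub and Smale. They deduce Theorem A from two main results of [S-SI], a convergence theorem and an estimate for the measure of good starting points. The analysis behind these passes through an auxiliary polynomial, coefficient bounds of Bieberbach type, and a generalization of Loewner's theorem. For Theorem B they add a volume estimate of Smale (1981) and an expansion of the resultant.

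Kim (1988) gave one-step estimates for Euler's iteration, drawing on de Branges' theorem. Our Lemma 1 is a crude estimate of the same kind as hers and those of [S-SI]. Smale (1985) and Kim–Sutherland (1994) have simpler convergence proofs for a different algorithm, in which Newton steps are aimed at prescribed points of the ray. That algorithm corrects its own errors, whereas the errors of $E$ accumulate. Our Lemma 2 is a form of the branch count in Kim–Sutherland (1994, § 1.4). Kim–Martens–Sutherland (2018, § 5) use the angular speed of $f$ on a circle to raise the measure of good starting points, for the narrower wedges of [S-SII], from $\frac16$ to $\frac56$.

The saving here comes from choosing the inverse branch first and the starting point afterwards. We work with branches $g$ defined on a whole infinite sector of opening $120^\circ$.

(a) A contraction argument writes each iterate as $g(w_i)$, for one fixed $g$. The iteration becomes $w_{i+1}\approx(1-H)w_i$, and no radius of convergence or wedge angle has to be updated.

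(b) Each such $g$ supplies a starting point on $S$ by the intermediate value theorem. So it suffices to count branches, and the bad starting points never have to be located.

Theorems A and B are proved in § 2. In § 3 the same lemma gives Theorem C of [S-SII], on generalized Euler iterations.

**2.** We first prove Theorem A. Besides Cauchy's estimates, we use two classical facts.

*Koebe's growth theorem* (Duren (1983, Chap. 2)). If $G(x)=x+b_2x^2+\cdots$ is holomorphic and injective for $|x|<1$, then $|G(x)|\le|x|/(1-|x|)^2$.

*The Riemann–Hurwitz formula* (Steinmetz (1993, Chap. 1)). A proper holomorphic map of degree $m$ between simply connected plane domains has $m-1$ critical points, counted with multiplicity.

**LEMMA 1.** *Let $G(x)=x+b_2x^2+\cdots$ be holomorphic and injective for $|x|<1$, and let $|u|\le\frac1{100}$.*

a) *If $0\le s\le\frac1{300}$ and $|y-G(u)|\le\frac45s$, then $y=G(v)$ for some $v$ with $|v-u|\le s$.*

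b) *For $k\ge1$, $T_kG(u)=G(v)$ for some $v$ with $|v-u|\le|3u|^{k+1}$.*

*Proof.* By Koebe's theorem $|G|\le\frac34$ on $|x|\le\frac13$, so $|b_j|\le\frac34\,3^j$. Hence for $|x|\le\frac1{75}$,
$$|G'(x)-1|\le\tfrac94\big((1-3|x|)^{-2}-1\big)\le\tfrac{49}{256}<\tfrac15 .$$
On the disc $|x-u|\le s$, the map $x\mapsto x-G(x)+y$ therefore has Lipschitz constant $\frac15$, and it moves the center by at most $\frac45s$. So it is a contraction of this disc into itself, and its fixed point proves a).

For b), apply a) with $s=|3u|^{k+1}$, noting that
$$|T_kG(u)-G(u)|\le\frac34\cdot\frac{s}{1-|3u|}\le\frac45s. \qquad\square$$

For real $t$ let
$$W_t=\{re^{i\alpha}: r>0,\ |\alpha-t|<\pi/3\}.$$
A *branch* on $W_t$ is a holomorphic map $g:W_t\to\mathbb C$ with $f(g(w))=w$. It is injective. If $z=g(w)$, then $f'(z)\neq0$ and $g=f_z^{-1}$ near $w$.

**PROPOSITION 1.** *Let $g$ be a branch on $W_t$, and suppose that $z_0=g(w_0)\in S$ with $\arg w_0=t$. Then $z_n=E^n(z_0)$ is defined and $|f(z_n)|<\varepsilon$.*

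*Proof.* Put $\delta=\frac12(6H)^{k+1}$. Suppose $w\neq0$ and $|\arg(w/w_0)|\le\pi/6$. The open disc of radius $|w|/2$ about $w$ then lies in $W_t$, so $x\mapsto g(w-wx/2)$ is injective for $|x|<1$. The value at $x=2H$ of its Taylor polynomial of degree $k$ is $E(g(w))$. An affine normalization commutes with $T_k$, so Lemma 1b gives
$$E(g(w))=g(w'),\qquad \Big|\frac{w'}{w}-(1-H)\Big|\le\delta. \tag{1}$$
Since $\delta\le18H^2\le0.06H$, we have $\operatorname{Re}(w'/w)>0.99$, and
$$\Big|\arg\frac{w'}w\Big|\le\frac{\delta}{0.99},\qquad \Big|\frac{w'}w\Big|\le e^{-0.94H}. \tag{2}$$

Let $\ell=d+|\log\varepsilon|$. Then $1\le\ell\le2e^k$ and $|n-K\ell|<1$, so
$$n\delta\le 2Ke^k\delta+\delta=9(6eH)^k+\delta\le\frac{54e}{300}+\frac1{5000}<\frac12 . \tag{3}$$
In $n$ steps the argument can therefore turn by at most $0.5/0.99<\pi/6$. By induction, (1) and (2) apply at each of these steps, and $z_i=g(w_i)$ with $w_i=f(z_i)$ for all $i\le n$.

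Finally, $|w_0|\le1+3+\dots+3^d\le4^d<e^{1.4d}$ and $Hn\ge\frac32\ell-H\ge1.49\,\ell$. Since $0.94\cdot1.49>1.4$,
$$|f(z_n)|\le|w_0|e^{-0.94Hn}<e^{1.4d-1.4\ell}=e^{-1.4|\log\varepsilon|}\le\varepsilon. \qquad\square$$

Let $N(t)$ be the number of critical points of $f$, with multiplicity, whose images lie in $W_t$.

**LEMMA 2.** *There are at least $d-2N(t)$ branches on $W_t$ with pairwise disjoint images.*

*Proof.* Each component of $f^{-1}(W_t)$ is mapped properly onto $W_t$, and the degrees add up to $d$. Since $W_t$ is an intersection of two half planes, the components are simply connected by the maximum principle for harmonic functions. A component of degree $m\ge2$ thus contains $m-1\ge m/2$ critical points. So these components have total degree at most $2N(t)$. Each remaining component has degree one and gives a branch. $\square$

Let $V$ be the set of $z_0\in S$ for which $E^n(z_0)$ is defined and $|f(E^n(z_0))|<\varepsilon$. It is open in $S$.

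**PROPOSITION 2.** $\mu(V)>\frac13$.

*Proof.* We have $\sum_{j\ge1}3^{-j}=\frac12$ and $\sum_{j\ge1}j3^{-j}=\frac34$. Hence for $|z|\ge3$,
$$|f(z)|>\tfrac12|z|^d,\qquad |zf'(z)-d\,f(z)|<\tfrac34|z|^d. \tag{4}$$
A continuous choice of $\varphi(\tau)=\arg f(3e^{i\tau})$ therefore satisfies $|\varphi'|\le|zf'/f|<d+\frac32$.

Let $g$ be a branch on $W_t$. The curve $r\mapsto g(re^{it})$ lies inside $S$ for $r\le1$, by (4), and tends to infinity with $r$. So it meets $S$, and by Proposition 1 the meeting point is in $V$. By Lemma 2, the number $M(t)$ of points of $V$ at which $\arg f\equiv t \pmod{2\pi}$ is at least $d-2N(t)$.

Each of the $d-1$ critical points is counted in $N(t)$ for at most a third of the directions $t$. Changing variables from $\tau$ to $t=\varphi(\tau)$, we get
$$\Big(d+\frac32\Big)\mu(V)\ \ge\ \frac1{2\pi}\int_{3e^{i\tau}\in V}|\varphi'(\tau)|\,d\tau\ =\ \frac1{2\pi}\int_0^{2\pi}M(t)\,dt\ \ge\ d-\frac23(d-1)\ =\ \frac{d+2}3 ,$$
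where $\tau$ ranges over $[0,2\pi)$. The proposition follows. $\square$

*Proof of Theorem A.* A cycle which starts in $V$ stops the algorithm. So more than $m$ cycles are needed with probability at most $(1-\mu(V))^m$. This tends to zero, and its sum over $m\ge0$ is $1/\mu(V)<3$. Each cycle has at most $n$ iterations. Q.E.D.

For Theorem B we need only Jensen's formula, in the form that the mean of $\log|x-b|$ over $|x|=r$ is $\log\max(r,|b|)$. Its use for bounding discriminants is classical; compare Mahler (1964).

**PROPOSITION 3.** *Let $d\ge2$.*

a) *For $f\in P_d(1)$, $\ \varepsilon_f\le\min(1,\rho_f)/1024$.*

b) *The mean of $|\log\varepsilon_f|$ over $P_d(1)$ is at most $4d\log 2d$.*

*Proof.* Let $\theta_1,\dots,\theta_{d-1}$ be the critical points of $f$, so that $|D_f|=d^d\prod_j|f(\theta_j)|$.

a) On the unit circle $\prod_j|z-\theta_j|=|f'(z)|/d\le d$. By Jensen's formula, $\prod_j\max(1,|\theta_j|)\le d$. Also $\max(1,|f(\theta_j)|)\le2d\max(1,|\theta_j|)^d$. Hence
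$$|D_f|\le d^d\min(1,\rho_f)\prod_j\max(1,|f(\theta_j)|)\le\min(1,\rho_f)\,d^{2d}(2d)^{d-1}.$$
Dividing by $(2d)^{4d}$ gives $\varepsilon_f\le\min(1,\rho_f)\,4^{-d}(2d)^{-d-1}$, which proves a).

b) Fix $a_1,\dots,a_{d-1}$. Then the $\theta_j$ are fixed, and $f(\theta_j)-a_0$ does not depend on $a_0$. By Jensen's formula, the mean of $\log|f(\theta_j)|$ over the disc $|a_0|\le1$ is at least $\int_0^1 2r\log r\,dr=-\frac12$. So the mean of $\log|D_f|$ is at least $d\log d-\frac12(d-1)>0$. By a), $|\log\varepsilon_f|=4d\log2d-\log|D_f|$, and b) follows. $\square$

*Proof of Theorem B.* The set $V$ was defined by a test on $z_n$ alone, so the proof of Theorem A applies to Algorithm (N-E). For each $f$ with $\varepsilon_f>0$, and thus for almost every $f$, the algorithm stops almost surely. Its mean number of iterations is less than $3K(d+1+|\log\varepsilon_f|)$, and its output is an approximate zero by Proposition 3a. By Proposition 3b the average over $f$ is less than
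$$3K(d+1+4d\log2d)\le33K\,d\log d. \qquad\text{Q.E.D.}$$

**3.** We turn to the wider class of iterations studied in [S-SII, § 3]. This section is not needed for Theorems A and B. Here $f$ is any nonconstant polynomial and $k\geq1$ is fixed.

Write $F=-f(z)/f'(z)$, and let $h_1$ be the radius of convergence of $f_z^{-1}((1-h)f(z))$ as a series in $h$.

DEFINITION. An iteration $I$ is of class $\mathrm{GEM}_k$ if
$$I_{h,f}(z)=T_k\,f_z^{-1}\big((1-P(h))f(z)\big)+F\,R(h,f,z),$$
where $P(h)=c_1h+\dots+c_kh^k$ is a real polynomial with $c_1>0$, and there are constants $C_0,\delta_0>0$ such that
$$|R|\le C_0h^{k+1}\max(1,h_1^{-k})\qquad\text{for }0<h<\delta_0\min(1,h_1).$$

Given $z_0$, put $w_0=f(z_0)$. Let $\Theta=\Theta_{f,z_0}$ be the largest $\alpha\le\pi/2$ such that $f_{z_0}^{-1}$ continues analytically to the wedge
$$0<|w|<2|w_0|,\qquad|\arg(w/w_0)|<\alpha .$$

**THEOREM C.** *For each $\mathrm{GEM}_k$ iteration $I$ there are constants $a,K_2>0$ with the following property. Suppose $\Theta>0$ and $|f(z_0)|>L>0$. If $n$ is an integer with*
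$$n\ge K_2\Big(\frac{\log(|f(z_0)|/L)}{\Theta}\Big)^{(k+1)/k},$$
*and $h=a\,\Theta\,n^{-1/(k+1)}$, then $|f(I_{h,f}^n(z_0))|<L$.*

*Proof.* Let $g$ be the continuation of $f_{z_0}^{-1}$ to the wedge of half-angle $\Theta$. Put $r=\Theta/4$, so that $r<\sin(\Theta/2)$, and write $h=ru$. All implied constants, and the bound on $u$ required below, depend only on $I$.

Suppose $0<|w|\le|w_0|$ and $|\arg(w/w_0)|\le\Theta/2$, and let $z=g(w)$. The disc of radius $r|w|$ about $w$ lies in the wedge. Hence $h_1\ge r$, and
$$G(x)=\frac{g(w-rwx)-z}{rF}$$
satisfies the hypotheses of Lemma 1. With $p(u)=P(ru)/r$ we have
$$\frac{I_{h,f}(z)-z}{rF}=T_k(G\circ p)(u)+\frac Rr . \tag{5}$$

For complex $|u|\le1$ we have $|p(u)|\le|u|\sum|c_j|$. So $G\circ p$ is holomorphic and bounded by $\frac34$ on a disc depending only on $P$. Also $|R/r|\le C_0u^{k+1}$ for $0<u<\delta_0$. By Cauchy's estimates, (5) equals $G(p(u))+O(u^{k+1})$ for small $u>0$. By Lemma 1a it then equals $G(v)$ with $v=p(u)+O(u^{k+1})$. In other words,
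$$I_{h,f}(z)=g(w'),\qquad w'/w=1-P(ru)+O(ru^{k+1}).$$
Now $P(ru)$ is real and equals $c_1ru+O(ru^2)$. So there is $b>0$, depending only on $I$, such that for $0<u\le b$,
$$|w'/w|<e^{-c_1ru/2},\qquad|\arg(w'/w)|\le r\,(u/b)^{k+1}.$$

Take $u=b\,n^{-1/(k+1)}$. Each step decreases $|w|$ and turns $\arg w$ by at most $r/n$, so by induction these estimates hold for all $n$ steps. In those steps $\log|f|$ falls by more than
$$\tfrac12c_1run=\tfrac18c_1b\,\Theta\,n^{k/(k+1)}.$$
The theorem follows with $a=b/4$ and $K_2=(8/(c_1b))^{(k+1)/k}$. Q.E.D.

**4.** We close with three remarks.

(1) In [S-SII] the constants $H$ and $K$ are described as approximately $\frac1{512}$ and $512$. Our range contains $H=\frac1{512}$ and it contains $K=512$, but not both together, and no proof could allow both. Take $f=z^d$ and $\varepsilon=1$. The nonconstant Taylor coefficients of $(1-h)^{1/d}$ are at most zero, so $|f(z_i)|\ge3^d(1-H)^i$. Theorem A therefore forces $(1-H)^K<\frac13$, whereas $(1-\frac1{512})^{512}>0.36$. For small $H$ this example shows that $KH$ must be at least about $\log3$. We have used $KH=\frac32$.

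(2) The size of $k$ matters only in (3), where the factor $(6H)^k$ offsets the number of steps. For fixed $k$ the same reasoning requires a smaller step and gives the exponent $(k+1)/k$ of Theorem C. Our argument does not decide whether Theorem A holds with both $k$ and $h$ independent of $d$ and $\varepsilon$.

(3) The supplementary material of [S-SII], including its Theorems D and E and its counts of arithmetic operations, is neither used nor reproved here.
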